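\documentclass[10pt,onecolumn,letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Fact}{Fact}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\newcommand*{\tran}{^{\mathsf{T}}}
\newcommand*{\ip}[2]{\langle #1,#2\rangle}
\newcommand*{\nm}[1]{\Vert #1\Vert}

\title{Proximal Backpressure Has Finite Total Variation: Exact Optimality and Finite Queues without a Common Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal backpressure algorithm of Yu and Neely attains a vanishing utility gap with finite queues. Its analysis bounds the signed sum of the flow imbalances at each node, so a surplus in one slot may be cancelled by a deficit in another. Such cancellation can be lost when iterations last for unequal times. This paper asks whether the cancellation is needed, and shows that it is not. For arbitrary concave session utilities, the absolute imbalances, the rate changes and the absolute utility errors all have finite sums over the infinite horizon. The length of the trajectory is at most its initial distance to optimality times an explicit constant that does not depend on the utilities or the capacities. Consequently, the algorithm keeps an $O(1/t)$ utility gap and finite queues when nodes wait for messages with unknown bounded delays, and it loses only a finite amount of data when nodes store nothing for more than one slot. The constant is polynomial in the network size for a single session and for trees, and is necessarily exponential in general. The result fails if two sessions share a jointly concave utility. The proof uses a new Lyapunov function that applies to all separable convex programs.
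\end{abstract}

\section{Introduction}

Backpressure algorithms make rate control and routing decisions in a multi-hop network from the backlogs of neighboring nodes \cite{TE92}. The drift-plus-penalty version obtains an $O(1/V)$ utility gap with $O(V)$ queues \cite{Neely10}. For fixed link capacities, Yu and Neely \cite{YN17} remove this tradeoff by adding a proximal term and a one-slot correction to the backlogs. Their algorithm has a time average utility gap of $O(1/t)$ and bounded queues, for all concave utilities.

Let $g[t]$ be the vector of flow imbalances, inflow minus outflow, produced by iteration $t$. The queue bound in \cite{YN17} rests on the fact that the signed sums $\sum_{\tau<t}g[\tau]$ are bounded. This suffices when every iteration is in force for exactly one slot. Suppose instead that a late control message sometimes keeps an iteration in force for two slots. If this happens whenever a given queue has a surplus, then the surpluses are counted twice and the deficits once. The accumulated imbalances therefore stay bounded under all such timings if and only if
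\begin{align}
\sum_{t=0}^{\infty}\nm{g[t]}<\infty. \label{eq:question}
\end{align}
The left side is the total variation of the virtual queues of \cite{YN17}. This paper asks whether it is finite.

Existing results do not decide this. The algorithm is a proximal point iteration \cite{Roc76} in a suitable metric, as are other primal-dual methods \cite{CP11,HY12}. That theory gives $\sum_t\nm{g[t]}^2<\infty$ and $\nm{g[t]}=o(1/\sqrt t)$, and the exponent cannot be improved for splitting methods on general convex problems \cite{BL78,DY14}; see also \cite{CSYZZ26}. It bounds the first $t$ terms of \eqref{eq:question} only by $o(\sqrt t)$. Even a last iterate rate of $O(1/t)$ would give only $O(\log t)$. Linear convergence does imply \eqref{eq:question}. It is known for an ADMM-based network algorithm under stronger assumptions on the utilities \cite{WS17}, and for general splitting methods under error bounds \cite{TPVZ25}. Such conditions fail for general concave utilities, and their constants depend on the problem data. Finally, gradient and proximal methods that minimize a convex function have trajectories of finite length, because these trajectories are self-contracted \cite{DDDL15,BD20}. Primal-dual trajectories can spiral, and need not be self-contracted.

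This paper proves \eqref{eq:question} under the assumptions of \cite{YN17} and with the same algorithm parameters. Specifically, the length of the whole trajectory is at most
\[
132\,\alpha K^2\Delta^2 R,
\]
where $R$ is the initial distance to an optimal primal-dual pair, $\alpha$ is the largest proximal parameter, $K$ is the size of the network, and $\Delta$ is the largest subdeterminant of its constraint matrix. The utilities and capacities enter only through $R$. A bound of the same kind follows for the Chambolle--Pock method on every separable convex program. Two examples mark the limits of the result. The total variation can be exponential in $K$, and it can be infinite on a single link if the utility is concave but is not a sum over sessions. So \eqref{eq:question}, unlike the guarantees in \cite{YN17}, cannot be derived from concavity alone.

The analysis departs from the quadratic drift method in two respects:
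\begin{enumerate}
\item The Lyapunov function is built from the rate-price curves of the sources and links, which are the characteristic curves of monotone network theory \cite{Minty60,Roc84}. Along each curve, it integrates the smaller of the rate error and the price error. It thus switches automatically between analogues of the content and co-content of nonlinear circuits \cite{Millar51,BM64}.
\item The smaller of these two errors is always at most a constant times the current step length. This is a proximity estimate in the spirit of \cite{Tardos86,HS90}. It replaces the Kurdyka--{\L}ojasiewicz inequality that is usually assumed in proofs of finite length, and that convex functions can violate \cite{BDLM10}.
\end{enumerate}

\section{System Model and Problem Formulation}

The model is that of \cite{YN17}. The network is a weakly connected directed graph without self-loops, with $N\ge2$ nodes. Node $n$ has incoming links $\mathcal I(n)$, outgoing links $\mathcal O(n)$ and degree $d_n=|\mathcal I(n)|+|\mathcal O(n)|$. Link $l$ has capacity $C_l>0$ and may be used by a set $\mathcal S_l$ of sessions. There are $F$ sessions. Session $f$ has a source $\mathrm{Src}(f)$, a different destination $\mathrm{Dst}(f)$, and a continuous concave utility $U_f$. The domain of $U_f$ is either $[0,\infty)$, or $(0,\infty)$ with $U_f(0+)=-\infty$. No smoothness or strict concavity is assumed.

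Let $y$ be the vector of all source rates $x_f$ and all link rates $\mu_l^{(f)}$, $f\in\mathcal S_l$. There is a queue for each pair $(n,f)$ such that $n\ne\mathrm{Dst}(f)$ and some rate of session $f$ enters or leaves $n$. Define matrices $A$ and $H$ by
\[
(Ay)_n^{(f)}=x_f\mathbf 1_{\{n=\mathrm{Src}(f)\}}+\sum_{l\in\mathcal I(n)}\mu_l^{(f)}-\sum_{l\in\mathcal O(n)}\mu_l^{(f)},
\qquad (Hy)_l=\sum_{f}\mu_l^{(f)},
\]
where absent rates are read as zero. With $U(y)=\sum_fU_f(x_f)$, the joint rate control and routing problem is
\begin{align}
\max\ U(y)\quad\text{s.t.}\quad Ay\le0,\quad
y\in\mathcal C=\{y: Hy\le C,\ \mu\ge0,\ x_f\in\mathrm{dom}(U_f)\ \forall f\}. \label{eq:problem}
\end{align}

\begin{Assumption}\label{as:main}
Problem \eqref{eq:problem} attains its optimal value $U^*$, and there is a vector $\lambda^*\ge0$ with $\sup_{y\in\mathcal C}\{U(y)-\ip{\lambda^*}{Ay}\}=U^*$.
\end{Assumption}

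This combines Assumptions 1 and 2 of \cite{YN17}, and is in force throughout. Let $h$ be the closed convex function equal to $-U$ on $\mathcal C$ and to $+\infty$ elsewhere.

\begin{Fact}[cf.\ Fact 1 in \cite{YN17}]\label{fact:saddle}
There is an optimal $y^*$ with $Ay^*=0$. It satisfies $s^*:=-A\tran\lambda^*\in\partial h(y^*)$.
\end{Fact}
\begin{IEEEproof}
Fix optimal source rates and choose feasible link rates with the least sum. If a flow constraint were loose, some outgoing rate could be reduced, so $Ay^*=0$. By Assumption \ref{as:main}, $y^*$ then minimizes $h(y)+\ip{\lambda^*}{Ay}$.
\end{IEEEproof}

The \emph{size} $K$ is the total number of rates, queues and links. Let $\Delta\ge1$ be the largest absolute value of a subdeterminant of the matrix obtained by stacking $A$ and $H$. Neither number depends on the utilities or the capacities.

\begin{Fact}\label{fact:delta}
In every network, $\Delta\le3^{K/4}$. Moreover, $\Delta=1$ in each of the following cases:
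\begin{enumerate}
\item There is a single session.
\item The links form a tree when directions are ignored, and each session may use only the links of a directed path from its source to its destination.
\end{enumerate}
\end{Fact}
\begin{IEEEproof}
See Appendix \ref{app:matrix}.
\end{IEEEproof}

\section{The Algorithm and Its Total Variation}

\subsection{The Proximal Backpressure Algorithm}

Fix parameters $\alpha_n\ge\frac12(d_n+1)$, and put $\alpha=\max_n\alpha_n$ and $\beta=2\sqrt\alpha\ge2$. Let $D$ be the diagonal matrix with entry $2\alpha_{\mathrm{Src}(f)}$ for $x_f$ and entry $2(\alpha_n+\alpha_m)$ for $\mu_{(n,m)}^{(f)}$. Write $\nm{\cdot}$ for the Euclidean norm, and write $\ip{u}{v}_D=u\tran Dv$ and $\nm u_D^2=\ip uu_D$, with the same notation for other positive semidefinite matrices. Algorithm \ref{alg} is the algorithm of \cite{YN17} in vector form. Its minimization splits into one problem for each source and one for each link.

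\begin{algorithm}
\caption{Proximal backpressure \cite{YN17}}\label{alg}
Set $y[-1]=0$ and $Q[0]=0$. At each iteration $t\in\{0,1,\ldots\}$:
\begin{itemize}
\item Form the weights $W[t]=Q[t]+Ay[t-1]$.
\item Let $y[t]$ minimize $h(y)+\ip{W[t]}{Ay}+\frac12\nm{y-y[t-1]}_D^2$.
\item Update the virtual queues by $Q[t+1]=Q[t]+g[t]$, where $g[t]=Ay[t]$.
\end{itemize}
\end{algorithm}

\begin{Fact}\label{fact:P}
The matrix $P=D-A\tran A$ satisfies $\frac13I\preceq P\preceq D\preceq\beta^2I$. In particular, $\nm A\le\beta$.
\end{Fact}
\begin{IEEEproof}
See Appendix \ref{app:matrix}.
\end{IEEEproof}

Define
\[
z[t]=\begin{bmatrix}y[t]\\Q[t+1]\end{bmatrix},\qquad
z^*=\begin{bmatrix}y^*\\\lambda^*\end{bmatrix},\qquad
M=\begin{bmatrix}P&0\\0&I\end{bmatrix},\qquad
S=\begin{bmatrix}0&A\tran\\-A&0\end{bmatrix}.
\]
The \emph{step length} and the \emph{initial distance} are
\begin{align}
e[t]=\nm{z[t]-z[t-1]}_M,\qquad R=\nm{z[-1]-z^*}_M. \label{eq:eR}
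\end{align}
Thus $e[t]^2=\nm{y[t]-y[t-1]}_P^2+\nm{g[t]}^2$ and $R^2=\nm{y^*}_D^2+\nm{\lambda^*}^2$. The \emph{total variation} of the algorithm is $\sum_{t\ge0}e[t]$.

\subsection{Rate-Price Curves}

Optimality of $y[t]$ gives a subgradient $s[t]\in\partial h(y[t])$ with $s[t]+A\tran W[t]+D(y[t]-y[t-1])=0$. Since $W[t]=Q[t+1]-A(y[t]-y[t-1])$, this equation and the queue update together read
\begin{align}
M(z[t-1]-z[t])=Sz[t]+\begin{bmatrix}s[t]\\0\end{bmatrix}. \label{eq:ppa}
\end{align}

For $z=(y,Q)$, let $Bz=(y,Hy)$ list all rates and all link totals. Then $h(y)=\sum_j\phi_j((Bz)_j)$ for closed convex functions $\phi_j$ of one variable. These are $-U_f$ for a source rate, the indicator of $[0,\infty)$ for a link rate, and the indicator of $(-\infty,C_l]$ for a link total. Call the graph $\Gamma_j\subset\mathbb R^2$ of $\partial\phi_j$ a \emph{rate-price curve}. Each $\Gamma_j$ is a maximal monotone set. The source rates occur in separate terms, and the link constraints are polyhedral. Hence each $s\in\partial h(y)$ can be written as $(s,0)=B\tran\sigma$ with $((Bz)_j,\sigma_j)\in\Gamma_j$ for all $j$. So \eqref{eq:ppa} takes the form
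\begin{align}
M(z[t-1]-z[t])=Sz[t]+B\tran\sigma[t],\qquad ((Bz[t])_j,\sigma_j[t])\in\Gamma_j\quad\forall j,\ \forall t\ge0. \label{eq:general}
\end{align}

Call a pair $(z,\sigma)$ \emph{admissible} if $((Bz)_j,\sigma_j)\in\Gamma_j$ for all $j$. Its \emph{residual} is $w=Sz+B\tran\sigma$. An admissible pair with zero residual is an \emph{equilibrium}. By Fact \ref{fact:saddle}, there is an equilibrium $(z^*,\sigma^*)$.

\section{Performance Analysis of Algorithm \ref{alg}}

Through Theorem \ref{thm:general}, the analysis applies to any sequence that satisfies \eqref{eq:general} in the following \emph{general setting}. The matrix $S$ is skew-symmetric, $B$ is arbitrary, and $M$ is symmetric with $0\preceq M\preceq\beta^2I$ for some $\beta\ge1$. Each $\Gamma_j\subset\mathbb R^2$ is maximal monotone, and an equilibrium $(z^*,\sigma^*)$ exists. The starting point $z[-1]$ is arbitrary, and $e[t]$ and $R$ are given by \eqref{eq:eR}.

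\subsection{Basic Facts from Polyhedral Theory}

Write $\tilde u\sqsubseteq u$ if each entry of $\tilde u$ lies between $0$ and the corresponding entry of $u$. The next lemma is a standard form of conformal decomposition \cite{Roc84}. For an incidence matrix, it amounts to removing circulations from a flow.

\begin{Lem}\label{lm:conformal}
For every matrix $G$ there is a constant $c$ with the following property: for every $u$, some $\tilde u\sqsubseteq u$ satisfies $G\tilde u=Gu$ and $\nm{\tilde u}\le c\nm{Gu}$. If $G$ is integral, has at most $K$ rows and at most $K$ columns, and has subdeterminants of absolute value at most $\Delta$, then one can take $c=K\Delta$.
\end{Lem}
\begin{IEEEproof}
After changing the signs of some columns, assume $u\ge0$. The polyhedron $\{u'\ge0:Gu'=Gu\}$ is pointed. So $u=\tilde u+u^0$, where $\tilde u$ is a convex combination of its vertices, $u^0\ge0$ and $Gu^0=0$. Thus $\tilde u\sqsubseteq u$. The nonzero part of a vertex is obtained by applying the inverse of a nonsingular submatrix of $G$ to a subvector of $Gu$. There are finitely many such submatrices, which gives $c$. In the integral case, Cramer's rule bounds the entries of each inverse by $\Delta$, so its norm is at most $K\Delta$.
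\end{IEEEproof}

\begin{Lem}\label{lm:kappa}
There is a constant $\kappa\ge1$, depending only on $S$ and $B$, with the following property. For every pair $(z,\sigma)$, with $w=Sz+B\tran\sigma$, there is a pair $(\tilde z,\tilde\sigma)$ such that
\[
S\tilde z+B\tran\tilde\sigma=w,\qquad B\tilde z\sqsubseteq Bz,\qquad\tilde\sigma\sqsubseteq\sigma,\qquad
\nm{\tilde z}\le\kappa\nm w,\qquad\nm{B\tilde z}^2+\nm{\tilde\sigma}^2\le\kappa^2\nm w^2.
\]
For Algorithm \ref{alg}, one can take $\kappa=K\Delta$.
\end{Lem}
\begin{IEEEproof}
In general, apply Lemma \ref{lm:conformal} to the map $(z,\xi,\sigma)\mapsto(Sz+B\tran\sigma,Bz-\xi)$ at the point $(z,Bz,\sigma)$. For Algorithm \ref{alg}, write $w=(w_1,w_2)$. The equations split into
\[
\begin{bmatrix}A\tran&I&H\tran\end{bmatrix}\begin{bmatrix}Q\\\sigma\end{bmatrix}=w_1,
\qquad
\begin{bmatrix}-A&0\\H&-I\end{bmatrix}\begin{bmatrix}y\\Hy\end{bmatrix}=\begin{bmatrix}w_2\\0\end{bmatrix}.
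\]
Both matrices satisfy the integral case of Lemma \ref{lm:conformal}. It gives $\nm{\tilde Q}^2+\nm{\tilde\sigma}^2\le K^2\Delta^2\nm{w_1}^2$ and $\nm{\tilde y}^2+\nm{H\tilde y}^2\le K^2\Delta^2\nm{w_2}^2$. Adding these proves both norm bounds.
\end{IEEEproof}

\subsection{Preliminaries}

Let $v[t]=z[t]-z[t-1]$. The residual at iteration $t$ is $w[t]=-Mv[t]$, so $\nm{w[t]}\le\beta e[t]$. The following properties of proximal point iterations are well known \cite{Roc76,BL78}.

\begin{Lem}\label{lm:basic}
For all $t\ge0$,
\begin{align}
\nm{z[t]-z^*}_M^2+e[t]^2&\le\nm{z[t-1]-z^*}_M^2,\label{eq:fejer}\\
e[t+1]^2+\nm{v[t+1]-v[t]}_M^2&\le e[t]^2.\label{eq:speed}
\end{align}
Hence $e[t]$ is nonincreasing, $\sum_te[t]^2\le R^2$, $e[t]\le R/\sqrt{t+1}$, and $\nm{z[t]-z^*}_M\le R$.
\end{Lem}
\begin{IEEEproof}
Since $S$ is skew-symmetric and the curves are monotone, any two admissible pairs satisfy
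\begin{align}
\ip{w-w'}{z-z'}=\ip{\sigma-\sigma'}{Bz-Bz'}\ge0. \label{eq:monotone}
\end{align}
For iterate $t$ and the equilibrium, this gives $\ip{-v[t]}{z[t]-z^*}_M\ge0$. For iterates $t+1$ and $t$, it gives $\ip{v[t]-v[t+1]}{v[t+1]}_M\ge0$. Expanding the right sides of \eqref{eq:fejer} and \eqref{eq:speed} now proves both inequalities.
\end{IEEEproof}

\subsection{A New Lyapunov Function}

In this subsection, translate $z$, $\sigma$ and the curves so that $(z^*,\sigma^*)=(0,0)$. Residuals do not change. Each $\Gamma_j$ now passes through the origin and lies in the closed first and third quadrants. Use Minty's parametrization: for each $a\in\mathbb R$, exactly one point $(\xi_j(a),\sigma_j(a))$ of $\Gamma_j$ has coordinate sum $a$, and both coordinates are nondecreasing $1$-Lipschitz functions of $a$. Define
\[
\delta_j(a)=\min\{|\xi_j(a)|,|\sigma_j(a)|\},\qquad
\psi_j(a)=\Big|\int_0^a\delta_j(b)\,db\Big|.
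\]
Thus $\delta_j(a)$ is the distance from the point to the nearer axis. It does not decrease as $a$ moves away from $0$. The Lyapunov function of an admissible pair is
\[
\Psi(z,\sigma)=\sum_j\psi_j(a_j)\ge0,\qquad\text{where } a_j=(Bz)_j+\sigma_j.
\]

The first lemma concerns a single curve, so the index $j$ is omitted.

\begin{Lem}\label{lm:scalar}
Let $(\xi,\sigma)$ and $(\xi',\sigma')$ be the points of $\Gamma$ with parameters $a$ and $a'$. Let $\tilde\xi\sqsubseteq\xi'$ and $\tilde\sigma\sqsubseteq\sigma'$, and suppose that $\tilde\xi=\xi'$ or $\tilde\sigma=\sigma'$. Then
\[
\tilde\sigma(\xi-\xi')+\tilde\xi(\sigma-\sigma')\le\psi(a)-\psi(a')+\tilde\xi^2+\tilde\sigma^2.
\]
\end{Lem}
\begin{IEEEproof}
The statement is invariant under exchanging the two coordinates and under negating both. So assume $a'\ge0$ and $\tilde\sigma=\sigma'$. If $a<0$, replacing $a$ by $0$ does not decrease the left side or increase the right side. So assume $a\ge0$ as well. With oriented integrals,
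\begin{align}
\psi(a)-\psi(a')&=\int_{a'}^a\delta(b)\,d\xi(b)+\int_{a'}^a\delta(b)\,d\sigma(b)\nonumber\\
&\overset{(a)}{\ge}\int_{\xi'}^{\xi}\min\{r,\sigma'\}\,dr+\int_{\sigma'}^{\sigma}\min\{\xi',r\}\,dr, \label{eq:two}
\end{align}
where (a) holds because $\sigma(b)\ge\sigma'$ and $\xi(b)\ge\xi'$ along the path when $a\ge a'$, while both these inequalities and the orientation are reversed when $a<a'$.

For all $c,u,u'\ge0$,
\begin{align}
\int_{u'}^u\min\{r,c\}\,dr=c(u-u')-\int_{u'}^u\max\{c-r,0\}\,dr\ge c(u-u')-\tfrac12c^2. \label{eq:clip}
\end{align}
So the first integral in \eqref{eq:two} is at least $\tilde\sigma(\xi-\xi')-\frac12\tilde\sigma^2$. If $\sigma\ge\sigma'$, then $\xi'\ge\tilde\xi$ and \eqref{eq:clip} show that the second integral is at least $\tilde\xi(\sigma-\sigma')-\frac12\tilde\xi^2$. If $\sigma<\sigma'$, then the second integral is at least $-\int_0^{\sigma'}r\,dr=-\frac12\tilde\sigma^2$, while $\tilde\xi(\sigma-\sigma')\le0$. The claim follows in both cases.
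\end{IEEEproof}

The next lemma is the main step. Its second part says that the residual behaves like a subgradient of $\Psi$, up to an error that is quadratic in the residuals. The error does not grow with the distance between the two points.

\begin{Lem}\label{lm:static}
Let $(z,\sigma)$ and $(z',\sigma')$ be admissible pairs with residuals $w$ and $w'$, and let $a'=Bz'+\sigma'$. Then
\begin{enumerate}
\item $\delta_j(a_j')\le\kappa\nm{w'}$ for all $j$.
\item $\Psi(z,\sigma)-\Psi(z',\sigma')\ge\ip{w'}{z-z'}-\kappa\nm{w'}\nm{w-w'}-\kappa^2\nm{w'}^2$.
\end{enumerate}
\end{Lem}
\begin{IEEEproof}
Apply Lemma \ref{lm:kappa} to $(z',\sigma')$ to obtain $(\tilde z,\tilde\sigma)$. Put $\xi=Bz$, $\xi'=Bz'$ and $\tilde\xi=B\tilde z$. We have $S(z'-\tilde z)+B\tran(\sigma'-\tilde\sigma)=0$. Taking the inner product with $z'-\tilde z$ gives
\[
\sum_j(\xi_j'-\tilde\xi_j)(\sigma_j'-\tilde\sigma_j)=0.
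\]
The $j$th term is a nonnegative multiple of $\xi_j'\sigma_j'\ge0$, so every term vanishes. Hence, for each $j$, either $\tilde\xi_j=\xi_j'$ or $\tilde\sigma_j=\sigma_j'$. This gives $\delta_j(a'_j)\le\max\{|\tilde\xi_j|,|\tilde\sigma_j|\}\le\kappa\nm{w'}$, which is part 1. It also shows that Lemma \ref{lm:scalar} applies to every coordinate. Therefore
\begin{align*}
\ip{w'}{z-z'}&\overset{(a)}{=}-\ip{\tilde z}{S(z-z')}+\ip{\tilde\sigma}{\xi-\xi'}\\
&\overset{(b)}{=}-\ip{\tilde z}{w-w'}+\ip{\tilde\xi}{\sigma-\sigma'}+\ip{\tilde\sigma}{\xi-\xi'}\\
&\overset{(c)}{\le}\nm{\tilde z}\nm{w-w'}+\Psi(z,\sigma)-\Psi(z',\sigma')+\nm{\tilde\xi}^2+\nm{\tilde\sigma}^2,
\end{align*}
where (a) uses $w'=S\tilde z+B\tran\tilde\sigma$ and $S\tran=-S$; (b) uses $S(z-z')=w-w'-B\tran(\sigma-\sigma')$; and (c) uses Lemma \ref{lm:scalar}. The norm bounds in Lemma \ref{lm:kappa} give part 2.
\end{IEEEproof}

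Let $\Psi[t]=\Psi(z[t],\sigma[t])$. Over one iteration, the error in Lemma \ref{lm:static} can exceed the main term. Over a frame of many iterations, the main term accumulates while the error is paid only once. Define the frame length $\ell=\lceil4\beta^2\kappa^2\rceil\ge4$.

\begin{Lem}\label{lm:drift}
For all $t\ge0$, we have $\sum_{\tau\ge t}e[\tau]^2\le2\Psi[t]+\ell^2e[t]^2$.
\end{Lem}
\begin{IEEEproof}
Let $t'=t+\ell$ and $\gamma=e[t]^2-e[t']^2$. By \eqref{eq:speed} and the Cauchy--Schwarz inequality,
\begin{align}
\nm{v[t']-v[\tau]}_M^2\le(t'-\tau)\gamma\qquad\text{for } t\le\tau\le t'. \label{eq:turn}
\end{align}
Apply part 2 of Lemma \ref{lm:static} to iterates $t$ and $t'$. By \eqref{eq:turn}, the main term satisfies
\begin{align*}
\ip{w[t']}{z[t]-z[t']}&=\sum_{\tau=t+1}^{t'}\ip{v[t']}{v[\tau]}_M
=\frac12\sum_{\tau=t+1}^{t'}\big(e[t']^2+e[\tau]^2-\nm{v[t']-v[\tau]}_M^2\big)\\
&\ge\frac\ell2e[t']^2+\frac12\sum_{\tau=t+1}^{t'}e[\tau]^2-\frac{\ell^2}4\gamma.
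\end{align*}
Also by \eqref{eq:turn}, $\nm{w[t]-w[t']}\le\beta\sqrt{\ell\gamma}$. Since $\kappa\beta^2\le\kappa^2\beta^2\le\ell/4$, the two error terms add up to at most
\[
\frac\ell4\Big(e[t']\sqrt{\ell\gamma}+e[t']^2\Big)\le\frac\ell2e[t']^2+\frac{\ell^2}{16}\gamma.
\]
Combining these bounds yields
\[
\sum_{\tau=t+1}^{t'}e[\tau]^2\le2\big(\Psi[t]-\Psi[t']\big)+\frac58\ell^2\big(e[t]^2-e[t']^2\big).
\]
Sum this over the frames that start at $t,t+\ell,t+2\ell,\ldots$ and use $\Psi\ge0$. Then add $e[t]^2$ to both sides and use $1+\frac58\ell^2\le\ell^2$.
\end{IEEEproof}

\subsection{Total Variation Analysis}

Let $I_j$ be the smallest interval that contains $0$ and all the values
\[
a_j[t]=(B(z[t]-z^*))_j+\sigma_j[t]-\sigma_j^*,\qquad t\ge0.
\]
The next theorem bounds the length of the trajectory in terms of the ranges of its coordinates.

\begin{Thm}\label{thm:general}
In the general setting, every sequence that satisfies \eqref{eq:general} obeys
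\[
\sum_{t=0}^\infty e[t]\le2\lceil4\beta^2\kappa^2\rceil R+2\beta\kappa\sum_j|I_j|.
\]
\end{Thm}
\begin{IEEEproof}
For $\epsilon>0$, let $t_\epsilon$ be the first $t\ge0$ with $e[t]\le\epsilon$. By Lemma \ref{lm:basic}, it exists, and $e[t]\le\epsilon$ exactly when $t\ge t_\epsilon$. Since $e=\int_e^\infty e^2\epsilon^{-2}\,d\epsilon$ for every $e>0$,
\begin{align}
\sum_{t=0}^\infty e[t]=\int_0^\infty\sum_{t\ge t_\epsilon}e[t]^2\,\frac{d\epsilon}{\epsilon^2}
\overset{(a)}{\le}\int_0^\infty\min\{R^2,\ell^2\epsilon^2\}\frac{d\epsilon}{\epsilon^2}
+2\int_0^\infty\Psi[t_\epsilon]\frac{d\epsilon}{\epsilon^2}, \label{eq:layer}
\end{align}
where (a) holds because the inner sum is at most $R^2$ by Lemma \ref{lm:basic}, and at most $2\Psi[t_\epsilon]+\ell^2\epsilon^2$ by Lemma \ref{lm:drift}. The first integral on the right equals $2\ell R$.

Part 1 of Lemma \ref{lm:static} gives $\delta_j(a_j[t_\epsilon])\le\beta\kappa\epsilon$. The same bound then holds at every $a$ between $0$ and $a_j[t_\epsilon]$. Hence
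\[
\Psi[t_\epsilon]\le\sum_j\int_{I_j}\delta_j(a)\,\mathbf 1_{\{\delta_j(a)\le\beta\kappa\epsilon\}}\,da.
\]
For every number $\delta>0$,
\[
\int_0^\infty\delta\,\mathbf 1_{\{\delta\le\beta\kappa\epsilon\}}\frac{d\epsilon}{\epsilon^2}=\beta\kappa,
\]
and the integral is zero for $\delta=0$. So the shapes of the curves drop out. By Tonelli's theorem, the last integral in \eqref{eq:layer} is at most $\beta\kappa\sum_j|I_j|$.
\end{IEEEproof}

We now return to the network. Fact \ref{fact:P} and the first block row of \eqref{eq:ppa} give
\begin{align}
\nm{y[t]-y^*}\le\sqrt3\,\nm{z[t]-z^*}_M,\qquad
\nm{s[t]-s^*}\le\beta\big(e[t]+\nm{z[t]-z^*}_M\big). \label{eq:ranges}
\end{align}
By Lemma \ref{lm:basic}, the right sides are at most $\sqrt3R$ and $2\beta R$.

\begin{Thm}\label{thm:main}
Let Assumption \ref{as:main} hold and let $\alpha_n\ge\frac12(d_n+1)$ for all $n$. Then Algorithm \ref{alg} satisfies
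\[
\sum_{t=0}^\infty e[t]\le\Lambda:=132\,\alpha K^2\Delta^2R.
\]
Consequently,
\[
\sum_{t=0}^\infty\nm{g[t]}\le\Lambda,\qquad
\sum_{t=0}^\infty\nm{y[t]-y[t-1]}\le\sqrt3\,\Lambda,\qquad
\sum_{t=0}^\infty\big|U(y[t])-U^*\big|\le2R\Lambda.
\]
\end{Thm}
\begin{IEEEproof}
We first bound the intervals $I_j$. Each rate stays within $\sqrt3R$ of its value at $y^*$, and occurs in at most one link total. So $\sum_j\sup_t|(B(z[t]-z^*))_j|\le2\sqrt3KR$.

For a source rate, $\sigma_j$ is an entry of $s$. For a link $l$, let $\theta\ge0$ be the entry of $\sigma$ for its total, and let $\nu_f\le0$ be the entries for its rates. The corresponding entries of $s$ are $s_f=\theta+\nu_f$. If $\theta>0$, then the link is full, so some rate is positive and has $\nu_f=0$. In all cases, therefore, $\theta=\max\{0,\max_fs_f\}$ and $\nu_f=s_f-\theta$. It follows that $|\sigma_j[t]-\sigma_j^*|\le2\nm{s[t]-s^*}\le4\beta R$ for every $j$. Since $\beta\ge2$,
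\[
\sum_j|I_j|\le2\,(2\sqrt3+4\beta)KR\le12\beta KR.
\]
Theorem \ref{thm:general} with $\kappa=K\Delta$ now gives
\[
\sum_te[t]\le\big(8\beta^2\kappa^2+2+24\beta^2\kappa K\big)R\le33\beta^2\kappa^2R=\Lambda.
\]

The first two consequences follow from $\nm{g[t]}\le e[t]$ and $\nm{y[t]-y[t-1]}\le\sqrt3\,e[t]$. For the third, Assumption \ref{as:main} gives $U(y[t])-U^*\le\ip{\lambda^*}{g[t]}\le Re[t]$. In the other direction,
\[
U^*-U(y[t])\overset{(a)}{\le}\ip{s[t]}{y[t]-y^*}
\overset{(b)}{=}-\ip{v[t]}{z[t]-z^*}_M-\ip{\lambda^*}{g[t]}\le2Re[t],
\]
where (a) is the subgradient inequality and (b) uses \eqref{eq:ppa} and $Ay^*=0$. Thus
\begin{align}
|U(y[t])-U^*|\le2Re[t], \label{eq:utility}
\end{align}
and summing over $t$ completes the proof.
\end{IEEEproof}

In the two cases of Fact \ref{fact:delta}, the bound is $132\,\alpha K^2R$ for all utilities and capacities. Since $e[t]$ is nonincreasing and summable, it also follows that the imbalance and the utility error of a single iteration are $o(1/t)$ in every network.

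Theorem \ref{thm:general} is not specific to networks, as the next corollary illustrates.

\begin{Cor}\label{cor:pdhg}
Consider $\min_x\{\phi(x)+\chi(Gx)\}$, where $\phi$ and $\chi$ are sums of closed proper convex functions of single coordinates. Suppose that the Lagrangian has a saddle point $z^*$. Let $z[t]$ be the primal-dual iterates of the Chambolle--Pock method \cite{CP11} with step sizes satisfying $\eta_1\eta_2\nm G^2<1$. Then $\sum_t\nm{z[t]-z[t-1]}\le c\,\nm{z[-1]-z^*}$, where $c$ depends only on $G$, $\eta_1$ and $\eta_2$.
\end{Cor}
\begin{IEEEproof}
As observed in \cite{HY12}, the method is a proximal point iteration. It has the form \eqref{eq:general} with
\[
M=\begin{bmatrix}I/\eta_1&-G\tran\\-G&I/\eta_2\end{bmatrix}\succ0,\qquad
S=\begin{bmatrix}0&G\tran\\-G&0\end{bmatrix},\qquad B=I.
\]
The curves are the subdifferential graphs of the scalar terms of $\phi$ and of the conjugate of $\chi$. Since $\sigma[t]-\sigma^*=w[t]-S(z[t]-z^*)$, Lemma \ref{lm:basic} bounds each $|I_j|$ by $R$ times a constant that depends only on $M$ and $S$. Apply Theorem \ref{thm:general}.
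\end{IEEEproof}

\subsection{Performance without a Common Clock or without Buffers}

Suppose that control messages suffer variable delays, so that iterations are no longer tied to slots. Each node performs its next iteration once the messages it needs from its neighbors have arrived, as in the synchronizer of \cite{Awerbuch85}. Until then, it keeps transmitting at its latest rates. The sequence $y[t]$ is unchanged, but it is applied at irregular times that differ from node to node.

Formally, in slot $\tau$, node $n$ uses the rates of iteration $t_n(\tau)\ge0$ for its sources and its outgoing links. Each counter $t_n(\tau)$ is nondecreasing, and the counters of adjacent nodes differ by at most one. Let $T[t]<\infty$ be the largest number of slots for which any one node uses iteration $t$. Let $u(\tau)=\sum_fU_f(x_f[t_{\mathrm{Src}(f)}(\tau)])$ be the utility in slot $\tau$. As in \cite{YN17}, each physical queue starts empty and satisfies
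\[
Z_n^{(f)}(\tau+1)\le\max\{Z_n^{(f)}(\tau)-\mathrm{out}(\tau),0\}+\mathrm{in}(\tau),
\]
where $\mathrm{in}(\tau)$ and $\mathrm{out}(\tau)$ are the total rates into and out of this queue that are in force in slot $\tau$.

\begin{Cor}\label{cor:async}
If $T[t]\le T$ for all $t$, then
\[
\sup_\tau Z_n^{(f)}(\tau)\le\sum_{l\in\mathcal O(n)}C_l+3\beta T\Lambda,
\qquad
\sum_{\tau=0}^\infty|u(\tau)-U^*|\le7\beta FNRT\Lambda.
\]
If the timing is random with $\mathbb E\,T[t]\le T$ for all $t$, then the same bounds hold for the expectations of the left sides.
\end{Cor}
\begin{IEEEproof}
Fix a queue $(n,f)$ and let $t=t_n(\tau)$. Every upstream neighbor uses iteration $t-1$, $t$ or $t+1$. Hence
\begin{align*}
|\mathrm{in}(\tau)-\mathrm{out}(\tau)|
&\le\nm{g[t]}+\sqrt{d_n}\big(\nm{y[t]-y[t-1]}+\nm{y[t+1]-y[t]}\big)\\
&\le(1+2\sqrt{3d_n})\,e[t]\le3\beta e[t],
\end{align*}
using $d_n\le\beta^2/2$ and $\beta\ge2$. The queue inequality then gives
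\[
Z_n^{(f)}(\tau+1)\le\max\Big\{Z_n^{(f)}(\tau),\sum_{l\in\mathcal O(n)}C_l\Big\}+3\beta e[t_n(\tau)].
\]
By induction, the queue never exceeds $\sum_{l\in\mathcal O(n)}C_l+3\beta\sum_tT[t]e[t]$.

Now let $t=\min_nt_n(\tau)$. All counters lie in $[t,t+N]$, so each source rate in force is within $\sqrt3Ne[t]$ of $x_f[t]$. By \eqref{eq:ranges}, at every iterate $U_f$ has a supergradient of absolute value at most $\nm{\lambda^*}+2\beta R\le3\beta R$. By concavity, $U_f$ is $3\beta R$-Lipschitz on the set of iterates. Together with \eqref{eq:utility}, this gives
\[
|u(\tau)-U^*|\le(2+3\sqrt3\,\beta FN)Re[t]\le7\beta FNRe[t].
\]
The smallest counter equals $t$ for at most $T[t]$ slots, because a node that attains it in one of these slots attains it in all the earlier ones. So the total utility error is at most $7\beta FNR\sum_tT[t]e[t]$. Both claims follow from Theorem \ref{thm:main}, since $e[t]$ does not depend on the timing.
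\end{IEEEproof}

Thus the time average utility gap after $\tau$ slots is $O(1/\tau)$. No parameter of the algorithm depends on $T$, so the delays need not be known.

\begin{Cor}\label{cor:loss}
Run Algorithm \ref{alg} with one iteration per slot. Suppose that each node discards all data that its rates do not allow it to forward in the slot after their arrival. Then the total amount of data ever discarded is at most $3\sqrt K\Lambda$.
\end{Cor}
\begin{IEEEproof}
The loss at queue $(n,f)$ in slot $t+1$ is at most
\[
\max\{\mathrm{in}(t)-\mathrm{out}(t+1),0\}\le|g_n^{(f)}[t]|+\sum_{l\in\mathcal O(n)}\big|\mu_l^{(f)}[t+1]-\mu_l^{(f)}[t]\big|.
\]
The sum over all queues is at most $(1+\sqrt3)\sqrt Ke[t]$. Apply Theorem \ref{thm:main}.
\end{IEEEproof}

\section{Two Limiting Examples}

By Theorem \ref{thm:main} and Fact \ref{fact:delta}, the total variation is at most $2^{O(K)}R$ when $\alpha$ is bounded. The first example shows that exponential growth does occur, even from the algorithm's own initial state.

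\begin{Thm}\label{thm:exp}
There are networks of arbitrarily large size $K$, with degrees at most $3$, capacities in $\{1,2,3\}$, fixed routes, and linear utilities with slopes in $[1,3]$, on which Algorithm \ref{alg} with $\alpha_n=2$ has $R=O(\sqrt K)$ and $\sum_t\nm{g[t]}\ge2^{\Omega(K)}$.
\end{Thm}
\begin{IEEEproof}
See Appendices \ref{app:rigid} and \ref{app:exp}.
\end{IEEEproof}

The second example shows that the additive form of the utility is essential. If two sessions have the same source, Algorithm \ref{alg} can be run with a joint utility $U(x_1,x_2)$. Its virtual queues remain bounded, since \eqref{eq:fejer} needs only the convexity of $h$.

\begin{Thm}\label{thm:joint}
Consider two sessions on a single link of capacity $1$, with $\alpha_n=1$. There is an increasing, Lipschitz, concave utility $U(x_1,x_2)$ satisfying Assumption \ref{as:main} for which $\sum_t\nm{g[t]}=\infty$. For this utility, some timing in which every iteration lasts one or two slots makes a physical queue unbounded.
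\end{Thm}
\begin{IEEEproof}
See Appendices \ref{app:rigid} and \ref{app:joint}.
\end{IEEEproof}

\section{Conclusion}

This paper shows that the finite queues of proximal backpressure do not depend on cancellation between slots. For sums of concave session utilities, the trajectory has finite length, and the ratio of this length to the initial distance is bounded independently of the utilities and capacities. This keeps the algorithm exactly optimal, with finite queues, under irregular timing. For networks of bounded degree the worst ratio is $2^{\Theta(K)}$, while it is $O(K^2)$ when the constraint matrix is totally unimodular. The best power of $\Delta$ in the bound is not determined here.

\appendices

\section{Proofs of Facts \ref{fact:delta} and \ref{fact:P}}\label{app:matrix}

\emph{Fact \ref{fact:delta}.} Each column of the stacked matrix has at most three nonzero entries, all equal to $\pm1$. A square submatrix has order at most $K/2$. So Hadamard's inequality gives $\Delta\le3^{K/4}$. With one session, $A$ is a submatrix of the incidence matrix of a directed graph, and each row of $H$ is a unit vector or zero. Such a matrix is totally unimodular.

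In the second case, each row of $A$ has one entry $+1$ and one entry $-1$, at consecutive rates of one session. Take a square submatrix and remove its rows from $A$ one at a time. If such a row is zero, the determinant is zero. If it has one nonzero entry, expand along it. If it has two, add one of the two columns to the other and then expand. At every stage, each column is a sum over consecutive rates of one session, and each remaining row from $A$ has at most one $+1$ and one $-1$. At the end, the columns are indicators of directed paths in the tree, restricted to a set of links. This is a submatrix of a network matrix, so its determinant is $0$ or $\pm1$ \cite[Section 19.3]{Schrijver86}.

\emph{Fact \ref{fact:P}.} Only $P\succeq\frac13I$ needs proof. Let $y_n^{(f)}$ list the rates of session $f$ that enter or leave node $n$. Then
\[
y\tran Py=\sum_f\sum_n\Big(2\alpha_n\nm{y_n^{(f)}}^2-\big((Ay)_n^{(f)}\big)^2\Big),
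\]
where the last square is omitted if $(n,f)$ is not a queue. Fix $f$. At a node other than the source, $y_n^{(f)}$ has at most $d_n$ entries, so the summand is at least $\nm{y_n^{(f)}}^2$. Every link has such an endpoint. Hence these summands add up to at least $\sum_l(\mu_l^{(f)})^2$. At the source $n$, let $b$ be the norm of the incident link rates of session $f$. The summand there is at least
\[
(d_n+1)(x_f^2+b^2)-\big(|x_f|+\sqrt{d_n}\,b\big)^2=\big(\sqrt{d_n}\,|x_f|-b\big)^2.
\]
The claim follows from $d_n\ge1$ and the inequality $(a-b)^2+b^2\ge\frac13(a^2+b^2)$.

\section{A Lower Bound on the Total Imbalance}\label{app:rigid}

This appendix uses only that $h$ is closed and convex. An equilibrium is now a saddle point, that is, a pair $(y,Q)$ with $Ay=0$ and $-A\tran Q\in\partial h(y)$. Equations \eqref{eq:ppa} and \eqref{eq:ranges} remain valid. So does Lemma \ref{lm:basic}, because the inequality in \eqref{eq:monotone} becomes $\ip{s-s'}{y-y'}\ge0$.

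\begin{Def}
Let $r>0$. The equilibrium $z^*$ is \emph{$r$-rigid} if there is a subspace $E$, mapped bijectively by $A$ onto the space of queue vectors, with the following property. Whenever $s\in\partial h(y)$, $\nm{y-y^*}_\infty\le r$ and $\nm{s-s^*}_\infty\le r$, we have $y-y^*\in E$ and $s-s^*\in E^\perp$.
\end{Def}

\begin{Lem}\label{lm:rigid}
Let $z^*$ be $r$-rigid and let $\rho=r/(2\beta)$. If $\nm{z[t_0]-z^*}_M>\rho$ for some $t_0\ge64R^2/\rho^2$, then $\sum_t\nm{g[t]}\ge\rho^2\sqrt{t_0}/(4R)$.
\end{Lem}
\begin{IEEEproof}
An equilibrium $(y,Q)$ close to $z^*$ has $y-y^*\in E\cap\ker A$ and $Q-\lambda^*\perp AE$, so it equals $z^*$. The set of saddle points is convex, so $z^*$ is the only one. The sequence $z[t]$ is bounded, and by \eqref{eq:ppa} and $e[t]\to0$, each of its limit points is an equilibrium. Thus $z[t]\to z^*$.

Let $\eta=R/\sqrt{t_0}\le\rho/8$, so that $e[t]\le\eta$ for $t\ge t_0$. Let $t_1>t_0$ be the first time with $\nm{z[t_1]-z^*}_M\le\rho$. This distance is at least $\rho-\eta\ge7\rho/8$. By \eqref{eq:fejer}, \eqref{eq:ranges} and rigidity, $y[t]-y^*\in E$ and $s[t]-s^*\in E^\perp$ for all $t\ge t_1$. So \eqref{eq:fejer} holds with equality for these $t$, and
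\[
\nm{z[t_1]-z^*}_M^2=\sum_{t>t_1}e[t]^2.
\]
Put $q[t]=Q[t+1]-\lambda^*$. For $t>t_1$, take the inner product of the first block row of \eqref{eq:ppa} with $y[t]-y[t-1]\in E$. This gives
\[
\nm{y[t]-y[t-1]}_P^2=-\ip{q[t]}{g[t]-g[t-1]}
=\ip{q[t-1]}{g[t-1]}-\ip{q[t]}{g[t]}+\ip{g[t]}{g[t-1]}.
\]
Adding $\nm{g[t]}^2$ and summing over $t>t_1$ yields
\[
\frac{49}{64}\rho^2\le\ip{q[t_1]}{g[t_1]}+\sum_{t>t_1}\ip{g[t]}{g[t]+g[t-1]}
\le\frac{\rho^2}8+2\eta\sum_t\nm{g[t]}.
\]
Hence $\sum_t\nm{g[t]}\ge\rho^2/(4\eta)$.
\end{IEEEproof}

Both examples use this lemma in the same way. They construct two instances with nearly equal utilities and well separated equilibria. The two trajectories stay close for a long time, so one of them is late in approaching its own equilibrium.

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Take $k$ disjoint links, called bottlenecks and numbered $1,\ldots,k$. Session $i\in\{1,\ldots,k\}$ crosses bottlenecks $i$, $i-1$ and $i-3$ in this order, omitting indices below $1$. Consecutive bottlenecks on its route are joined by links of capacity $2$ that no other session uses. The capacity of a bottleneck is the number of sessions that cross it. All degrees are at most $3$, and $k\le K\le14k$.

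In the first instance, the utility of session $i$ is linear with slope equal to its number of bottlenecks. Give each bottleneck the price $\pi_i=1$. Set every rate to $1$, and set each queue to the sum of the prices still ahead on its route. This is an equilibrium.

Let $b_i=0$ for $i\le0$, $b_1=1$, and $b_i=b_{i-1}+b_{i-3}$ for $i\ge2$. This sequence is nondecreasing and $b_i\ge2b_{i-3}$, so $b_k=2^{\Omega(k)}$. In the second instance, increase the slope of session $1$ by $1/(2b_k)$. The prices
\[
\pi_i=1+(-1)^{i-1}\frac{b_i}{2b_k}\in\Big[\frac12,\frac32\Big]
\]
again add up along each route to the slope of that session. So they give an equilibrium with the same rates. The two equilibria are at $M$-distance at least $\frac12$, because the queue of session $k$ just after bottleneck $k$ changes by $\frac12$. Both have $R=\Theta(\sqrt k)$.

Both equilibria are $\frac14$-rigid. To see this, let $E$ be the subspace on which all bottleneck totals vanish. If $\nm{y-y^*}_\infty\le\frac14$, then all rates are positive and the joining links are not full. So $s-s^*$ is a combination of the bottleneck rows of $H$, and it lies in $E^\perp$. If also $\nm{s-s^*}_\infty\le\frac14$, then every bottleneck has a positive price and is full, so $y-y^*\in E$. A vector in $E\cap\ker A$ is constant along each route. It vanishes, because the bottleneck-session incidence matrix is triangular with unit diagonal. Finally, each session has one more rate than it has queues, so $\dim E$ equals the number of queues.

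Let $d[t]$ be the difference of the two trajectories, with $d[-1]=0$. The two recursions \eqref{eq:ppa} differ by a constant vector of norm $1/(2b_k)$. Monotonicity and Fact \ref{fact:P} give
\[
\ip{d[t]-d[t-1]}{d[t]}_M\le\frac{\sqrt3}{2b_k}\nm{d[t]}_M,
\]
and so $\nm{d[t]}_M\le\sqrt3(t+1)/(2b_k)$. At $t_0=\lfloor b_k/4\rfloor-1$, this is less than $\frac14$. Hence one trajectory is at distance more than $\frac18>\rho$ from its own equilibrium at time $t_0$, where $\rho=1/(8\beta)$ and $\beta=2\sqrt2$. For large $k$, Lemma \ref{lm:rigid} applies to that instance and gives $\sum_t\nm{g[t]}=\Omega(\sqrt{b_k/k})=2^{\Omega(K)}$.

\section{Proof of Theorem \ref{thm:joint}}\label{app:joint}

Here $y=(x_1,x_2,\mu_1,\mu_2)$, $Ay=x-\mu$ and $\beta=2$. Put $p=x_1+x_2-1$ and $q=x_1-x_2$. Let $\mathcal K$ be the set of convex functions $\varphi(p,q)$ on $\mathbb R^2$ that are $1$-Lipschitz for the $\ell_1$ norm and attain their global minimum at some point $(0,q_1)$ with $|q_1|\le\frac12$. This set is closed under locally uniform convergence, so it is completely metrizable in that topology.

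For $\varphi\in\mathcal K$, let $U=3p-\varphi(p,q)$ on $x\ge0$. This utility is concave, Lipschitz and increasing. It has the equilibrium
\begin{align}
x^*=\mu^*=\Big(\frac{1+q_1}2,\frac{1-q_1}2\Big),\qquad\lambda^*=(3,3), \label{eq:jointeq}
\end{align}
for which $R\le5$. Each iterate minimizes a uniformly strongly convex function over a fixed set. So, for each fixed $t$, $z[t]$ depends continuously on $\varphi$. Hence the sets
\[
\mathcal K_L=\Big\{\varphi\in\mathcal K:\sum_t\nm{g[t]}>L\Big\},\qquad L=1,2,\ldots,
\]
are open. We show that they are dense.

Fix $\varphi\in\mathcal K$, with minimum value $c$ at $(0,q_1)$, and fix $\epsilon\in(0,1)$. Choose $q_2\in[-\frac12,\frac12]$ with $|q_2-q_1|=\epsilon/2$. For $i\in\{1,2\}$ and $\theta\in[0,1]$, define
\[
\varphi_{i,\theta}(p,q)=\max\big\{\varphi(p,q),\ c+\epsilon+\epsilon\,|p-\theta(q-q_i)|\big\}.
\]
The second term attains the maximum within $\ell_1$ distance $\epsilon/2$ of $(0,q_i)$. Thus $\varphi_{i,\theta}\in\mathcal K$, with its minimum at $(0,q_i)$. Also $0\le\varphi_{i,\theta}-\varphi\le\epsilon(2+|p|+|q|)$. Let $z_i^*$ be the equilibrium \eqref{eq:jointeq} with $q_i$ in place of $q_1$. It does not depend on $\theta$.

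For every $\theta>0$, the point $z_i^*$ is $r$-rigid with $r=\epsilon/10$. Indeed, let $y$ and $s$ be as in the definition. All rates are then positive, and $|p|+|q-q_i|\le2r<\epsilon/2$. Therefore
\[
s-s^*=\big(\epsilon\omega(1-\theta),\ \epsilon\omega(1+\theta),\ \pi-3,\ \pi-3\big),
\]
where $\omega$ is a subgradient of $|\cdot|$ at $p-\theta(q-q_i)$, and $\pi$ is the price of the link. The bound on $s-s^*$ forces $|\omega|<1$ and $\pi>0$. So $p=\theta(q-q_i)$ and the link is full. Thus $y-y^*\in E$ and $s-s^*\in E^\perp$ for the plane
\[
E=\{(1-\theta)x_1+(1+\theta)x_2=0,\ \mu_1+\mu_2=0\}.
\]
Since $\theta\ne0$, the matrix $A$ is injective on $E$, and so maps it onto $\mathbb R^2$.

Here $\rho=\epsilon/40$, and $\nm{z_1^*-z_2^*}_M\ge\epsilon/(2\sqrt3)>4\rho$. Fix $t_0\ge1600/\rho^2$ with $\rho^2\sqrt{t_0}/20>L$. Since $\varphi_{1,0}=\varphi_{2,0}$, for small $\theta>0$ the two trajectories are within $\rho$ of each other at time $t_0$. One of them is then more than $\rho$ from its own equilibrium. By Lemma \ref{lm:rigid}, the corresponding $\varphi_{i,\theta}$ lies in $\mathcal K_L$. Letting $\epsilon\to0$ proves density.

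By Baire's theorem, some $\varphi$ lies in every $\mathcal K_L$. For this $\varphi$, one of the two queues, say that of session $f$, has $\sum_t|g_f[t]|=\infty$. The partial sums $Q_f[t]$ are bounded by Lemma \ref{lm:basic}, so $\sum_t\max\{g_f[t],0\}=\infty$. Keep iteration $t$ in force for two slots if $g_f[t]>0$, and for one slot otherwise. After iteration $t$, the physical queue at the source is at least the admitted data minus the offered service. This difference equals $Q_f[t+1]+\sum_{\tau\le t}\max\{g_f[\tau],0\}$, which tends to infinity.

\end{document}
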